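\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\adjust}{\mathit{adjust}}
\newcommand{\val}{\mathit{val}}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1}}

\title{The Order of Knowledge State Algorithms for Paging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knowledge state algorithm maintains an estimate of the adversary's cost.
Its order is the number of configurations needed to support this estimate
and the algorithm's own distribution. We ask how much competitiveness a
given order can buy when, as in the knowledge state method, the algorithm
is measured against its own estimate. For paging with cache size $k\ge2$
and an unlimited supply of pages, we show that the best competitiveness of
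order $m$ is
\[
\Theta\left(\log k+\frac{k}{\log(2+m/\log k)}\right)
\]
for every $m\ge1$. Only the order is restricted; memory is not. In this
measure, order $o(\log k)$ is asymptotically no better than random eviction,
and the least order that gives exactly the optimal ratio $H_k$ is
$2^{\Theta(k/\log k)}$.
\end{abstract}

\section{Motivation and Background}

In this paper we determine, up to constant factors, what the knowledge state
method of Bein, Larmore and Reischuk \cite{BLR} can prove about the $k$-cache
problem with states of a given size. A knowledge state consists of a
distribution for the algorithm and an {\em estimator}, a simplified work
function. After a request the estimator may be replaced by a smaller
function, which is the older technique of forgiveness \cite{CL}, or by a
random function that is smaller on average. The {\em order\/} of an algorithm
bounds the number of configurations that support any one of its knowledge
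states. Random eviction \cite{RS} has order 1 and is $k$-competitive.
In \cite{BLR} the optimal ratio $H_k=\sum_{i\le k}1/i$ is reached with two
configurations for $k=2$, and with six for $k=3$. It is natural to ask how
this sequence continues, and what can be done with fewer configurations.

Earlier work has measured other resources. The lower bound $H_k$ is due to
Fiat {\em et al.}~\cite{Fiat}, and PARTITION \cite{MS} attains it with
unbounded memory. EQUITABLE \cite{ACN} attains it with $O(k^2\log k)$
bookmarks, that is, remembered pages outside the cache. The journal version
\cite{BLNR} of \cite{BLR} reduces this number to $O(k)$. The result closest
to ours is by Moruz and Negoescu \cite{MN}, who reduce it to $O(k/\log k)$
and show that this is tight for their kind of deterministic forgiveness.
An estimator on $k+O(k/\log k)$ pages has a support of size at most
$2^{O(k\log\log k/\log k)}$. We know of no better upper bound on the order
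needed for $H_k$, and of no earlier lower bound that grows with $k$.
The distribution alone is no obstacle: Yan and Gan \cite{YG} have recently
attained $H_k$ with a mixture of $k^{2+o(1)}$ deterministic algorithms.

Let $C(k,m)$ be the infimum of those $C$ for which some algorithm of order at
most $m$ is $C$-competitive {\em as a knowledge state algorithm}. This notion,
from \cite{BLR}, compares the algorithm with its own estimate of the optimal
cost, and every knowledge state potential establishes it. We prove that
there are absolute constants $\alpha,\beta>0$ such that, for all $k\ge2$ and
$m\ge1$,
\begin{equation}\label{eq:main}
\max\left\{H_k,\frac{\alpha k}{\ln(2+m/\ln k)}\right\}
\;\le\; C(k,m)\;\le\;
\max\left\{H_k,\frac{\beta k}{\ln(2+m/\ln k)}\right\}.
\end{equation}
Thus the ratio is $o(k)$ precisely when $m/\ln k\to\infty$. The ratio $H_k$
is reached at order $2^{O(k/\log k)}$, and even a ratio of $O(\log k)$
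requires order $2^{\Omega(k/\log k)}$. These are statements about the size of
supports. Our algorithms keep additional bookkeeping, and our lower bounds
allow any amount of it. The lower bounds limit the ratio that an estimator can
certify; the true ratio of the underlying paging algorithm may be smaller.

Section~\ref{sec:model} recalls the model and restates it in terms of
certificates. Section~\ref{sec:lower} bounds the speed at which a small
certificate can grow, which gives the lower bounds. In
Section~\ref{sec:upper} we construct the matching algorithms.
Section~\ref{sec:last} combines the results and discusses forgiveness and
the server problem.

\section{Knowledge States and Certificates}\label{sec:model}

The set of pages is countably infinite, and a {\em configuration\/} is a set
of $k\ge2$ pages. We write $y+r$ for $y\cup\{r\}$ and $y-a$ for
$y\setminus\{a\}$. Let $d(x,y)=|x\setminus y|$. The cost of serving $r$ while
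moving from $x$ to $y$ is
$\cost(x,r,y)=\min_{z\ni r}\{d(x,z)+d(z,y)\}$.

\myparagraph{Knowledge State Algorithms.}
The following definitions are from \cite{BLR}. An {\em estimator\/} is a
non-negative function $\omega$ on configurations that is Lipschitz:
$\omega(x)\le\omega(y)+d(y,x)$. A set $F$ {\em supports\/} $\omega$ if for
every $x$ equality holds for some $y\in F$. The update of $\omega$ by a
request $r$ is $(\omega\wedge r)(x)=\min_y\{\omega(y)+\cost(y,r,x)\}$.
\begin{enumerate}
\item A {\em knowledge state\/} is a pair $(\pi,\omega)$ of a finite
distribution on configurations and an estimator.
\item Given $(\pi,\omega)$ and $r$, the algorithm determines a real number
$\adjust$ and a finite distribution on subsequent states $(\pi',\omega')$,
such that $\omega\wedge r\ge\adjust+E\omega'$ pointwise. It pays the minimum
cost of transporting $\pi$ to $E\pi'$ under $\cost(\cdot,r,\cdot)$, and draws
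its next state.
\item The algorithm has {\em order\/} at most $m$ if, in each of its states,
some set of at most $m$ configurations supports both $\pi$ and $\omega$.
\item It is {\em $C$-competitive as a knowledge state algorithm\/} if there
is a constant $K$ such that
$E\,\cost(\varrho)\le C\cdot E(\adjust(\varrho)+\omega_T(x))+K$
for all $\varrho=r_1\dots r_T$ and all $x$. Here $\adjust(\varrho)$ is the sum
of the adjustments and $\omega_T$ is the final estimator.
\end{enumerate}
Such an algorithm is $C$-competitive in the usual sense
\cite[Lemma 6]{BLR}, so $C(k,m)\ge H_k$ by \cite{Fiat}.

\myparagraph{Certificates.}
It is convenient to absorb the adjustments into the estimator. A {\em term\/}
is a pair $(y,v)$ of a configuration and a real {\em value}. A
{\em certificate\/} is a randomized online rule, with finitely many outcomes
at each step, that maintains a finite non-empty set of terms. If $w_t(x)$ is
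the minimum of $v+d(y,x)$ over the terms after $t$ requests, we require
\begin{equation}\label{eq:cert}
E\bigl(w_t(x)\mid\text{the history before step }t\bigr)
\le(w_{t-1}\wedge r_t)(x)\qquad\text{for all }x.
\end{equation}
The {\em width\/} of the certificate is a bound on the number of terms. Its
{\em value\/} is $\val_t=\min_xw_t(x)$, the least value of a term, and its
{\em gain\/} over a period is the change in its value.

\begin{lemma}\label{lem:equiv}
\begin{enumerate}
\item[(a)] If an algorithm of order $m$ is $C$-competitive as a knowledge
state algorithm, there are a certificate of width $m$ and a constant $K$ with
$E\,\cost(\varrho)\le C\cdot E\,\val_T+K$ for all $\varrho$.
\item[(b)] Suppose a randomized paging algorithm, with finitely many outcomes
per step, is run together with a certificate of width $m$, possibly sharing
its random choices. If $\val_0=0$ and
$E\,\cost(\varrho)\le C\cdot E\,\val_T$ for all $\varrho$, then some algorithm
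of order $m+1$ is $C$-competitive as a knowledge state algorithm.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $w_t$ be $\omega_t$ plus the first $t$ adjustments, and note that
$w_T(x)\le\val_T+k$.

For (b), let $\pi_t$ be concentrated on the current cache. The next step must
be determined by the knowledge state alone, so we record the history in the
additive constant of the estimator. Give the countably many histories distinct
codes in $[0,1]$, with code 0 for the empty history. Let $s_t$ be $\val_t$
minus the current code, and let $\omega_t=w_t-s_t$. Then $\min\omega_t$ is the
code. Take as adjustment the conditional expectation of $s_t-s_{t-1}$.
The update condition is now (\ref{eq:cert}), and
$E(\adjust(\varrho)+\omega_T(x))=Ew_T(x)\ge E\,\val_T$.
\end{proof}

We use two operations on a term $(y,v)$ when $r$ is requested.
\begin{enumerate}
\item A {\em free move\/} replaces it by $(y',v)$ for any configuration
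$y'\subseteq y+r$. Staying in place is a free move.
\item A {\em probe\/} is allowed if $r\notin y$. Fix $v^*\le v+\frac12$, and
draw a set $S\subseteq y$ that contains each page of $y$ with probability at
least $q$. Create the terms $(y-a+r,v^*)$ for $a\in S$. The original term
makes a free move, and its value rises by $q/2$.
\end{enumerate}
We may also add terms, keep only the lowest of several terms with one
configuration, or otherwise replace $w_t$ by a function that is nowhere larger.

\begin{lemma}\label{lem:local}
Condition (\ref{eq:cert}) holds at a request $r$ if every old term $(y,v)$
passes the following test, in which expectations are conditional on the
history. If $r\in y$, then $Ew_t(y)\le v$; and if $r\notin y$, then
$Ew_t(y-a+r)\le v+1$ for all $a\in y$. A term that makes a free move or a
probe passes the test.
\end{lemma}
\begin{proof}
We have $(w_{t-1}\wedge r)(x)=v+d(y,z)+d(z,x)$ for some term $(y,v)$ and some
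$z\ni r$. If $r\notin y$, then $d(y,z)=1+d(y-a+r,z)$ for any
$a\in y\setminus z$. Since $Ew_t$ is Lipschitz, the first claim follows.

If $r\in y$, a free move changes nothing. Otherwise it ends within distance 1
of every $y-a+r$. After a probe, $w_t(y-a+r)$ is therefore at most $v+1+q/2$,
and with probability at least $q$ it is at most $v+\frac12$. Its expectation
is at most $v+1$.
\end{proof}

\section{Lower Bounds for the Cache Problem}\label{sec:lower}

Fix a certificate of width $m$ and a request sequence. Let $F_t$ be the set of
configurations of the terms at time $t$. In this section $K$ denotes constants
that do not depend on the request sequence, and $[\,\cdot\,]$ is the indicator
of an event.

\myparagraph{A Walk through the Terms.}
We define $y_t\in F_t$, starting from any $y_0\in F_0$. If $r_t\in y_{t-1}$,
let $x_t=y_{t-1}$. Otherwise, before the certificate takes its step, we
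{\em propose\/} a page $a_t\in y_{t-1}$ and let $x_t=y_{t-1}-a_t+r_t$.
After the step, choose $y_t\in F_t$ with $w_t(x_t)=w_t(y_t)+d(y_t,x_t)$,
breaking ties by a fixed rule. The proposal is {\em accepted\/} if
$a_t\notin y_t$. Let $I_t=y_t\setminus(y_{t-1}+r_t)$.
Then $d(y_t,x_t)$ is $|I_t|+1$ if a proposal is rejected, and $|I_t|$
otherwise. By (\ref{eq:cert}),
\[
E\bigl(w_t(y_t)-w_{t-1}(y_{t-1})\bigr)
\le E\bigl([\text{a proposal is accepted}]-|I_t|\bigr).
\]
Let $A$ contain each page independently with probability $p$, independently
of the certificate. We propose a page of $A$ whenever $y_{t-1}$ contains one.
Observe that
\[
|y_t\cap A|-|y_{t-1}\cap A|\le[r_t\in A]+|I_t\cap A|
-[\text{a proposal in $A$ is accepted}].
\]
Adding the two inequalities and summing over $t$, we obtain
\begin{equation}\label{eq:walk}
E\,\val_T\le pT+\sum_{t=1}^TEX_t+K,\qquad
X_t=[\text{a proposal outside $A$ is accepted}]-|I_t\setminus A|.
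\end{equation}

\begin{lemma}\label{lem:speed}
Every certificate of width $m$ satisfies
$E\,\val_T\le\dfrac{1+\ln(km)}{k}\,T+K$.
\end{lemma}
\begin{proof}
We have $X_t\le1$, and $X_t\le0$ unless some member of $F_{t-1}$ is disjoint
from $A$. Hence $EX_t\le m(1-p)^k$. Take $p=\min\{1,\ln(km)/k\}$.
\end{proof}

For small $m$ we need a second idea. Accepted proposals lead to different
terms, and merging these terms without loss takes time. Accepting pages faster
than one per step turns out to occupy about $\ln k$ terms at once.

\begin{lemma}\label{lem:small}
Let $m\le k^{1/20}$ and $\mu=10m/\ln k$. Every certificate of width $m$
satisfies
\[
E\,\val_T\le(1+o(1))\,\frac{1+2\ln(1+\mu)}{k}\,T+K,
\]
where $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$.
\end{lemma}
\begin{proof}
We may assume that $k$ is large. Let
\[
p=\frac{\ln(1+\mu)}{k}\le\frac{\ln k}{k},\qquad g=\lceil k^{1/10}\rceil,
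\qquad W=g^2,\qquad k'=k-(m+1)W=(1-o(1))k.
\]
Divide time into {\em windows\/} of $W$ steps. An incomplete last window is
absorbed in $K$. If $r_t\notin y_{t-1}$, let $R_t$ be the set of pages
$a\in y_{t-1}$ with $y_{t-1}-a+r_t\in F_t$; otherwise let $R_t=\emptyset$.
Thus $|R_t|\le m$. A page of $y_{t-1}$ is {\em eligible\/} at step $t$ if it is
not requested anywhere in the current window, and lies in no $R_\tau$ for an
earlier step $\tau$ of that window. At least $k'$ pages are eligible. If a
proposal is due and $y_{t-1}\cap A=\emptyset$, we call the step {\em blind},
and propose a uniformly random eligible page.

Fix a window. Let $Z$ consist of its requests, together with two pages of
$y'\setminus(y+r_t)$ for each of its steps $t$ and each $y\in F_{t-1}$,
$y'\in F_t$. The two pages are chosen by a fixed rule, and we take all the
pages if there are fewer than two. Then $|Z|\le3m^2W$, and $Z$ is independent
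of $A$. Condition on $A$ and on the entire run of the certificate. Each blind
proposal is still uniform among the eligible pages.

\smallskip\noindent Case 1: $Z\cap A\ne\emptyset$.
If $X_t>0$, then step $t$ is blind and $I_t\subseteq A$, and $a_t$ lies in
$y_{t-1}\setminus y_t$, a set of at most $1+|y_t\cap A|$ pages. This has
conditional probability at most $\sum_{y'\in F_t}(1+|y'\cap A|)/k'$.
Multiply by $|Z\cap A|$ and average over $A$. The contribution of this case
to $EX_t$ is at most
\[
3m^2Wp\cdot m(2+pk)/k'=o(1/k).
\]

\noindent Case 2: $Z\cap A=\emptyset$.
Now $|I_t\setminus A|\ge\min\{2,|I_t|\}$. Call step $t$ a {\em jump\/} if
$I_t\ne\emptyset$. Call it {\em lucky\/} if it is blind, its proposal is
accepted, and $|I_t|\le1$. Then $X_t\le[\text{lucky}]-[\text{jump}]$.
If the window has $\nu$ lucky steps, the sum of $X_t$ over the window is at most
\[
\nu(\nu-1)+[\nu=1\text{ and the window has no jump}].
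\]
Whatever the earlier proposals were, a step is lucky with probability at most
$2m/k'$. Hence $E(\nu(\nu-1))\le(2mW/k')^2=o(W/k)$.

It remains to bound the second term. Suppose step $t$ is blind and no jump
precedes it in the window. Call an eligible page $a$ {\em viable\/} at $t$ if
there is a chain $z_t,z_{t+1},\dots$, continuing to the end of the window, with
\[
z_t=y_{t-1}-a+r_t,\qquad z_\tau\in F_\tau\ \ (\tau\ge t),\qquad
z_\tau\subseteq z_{\tau-1}+r_\tau\ \ (\tau>t).
\]
If $\nu=1$ and there is no jump, the lucky proposal is viable, since the walk
itself is such a chain. So this event has probability at most $1/k'$ times the
expected number of pairs $(a,t)$ with $a$ viable at $t$.

We bound that number for every outcome of the walk. A page viable at $t$
belongs to $R_t$, so it is viable only once. At most $mg$ pages are viable
during the last $g$ steps. Every viable page was in the walk's configuration
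when the window began, and at most $W$ such pages leave the walk before the
first jump, or before the end of the window if there is no jump. Let $U$ be
the set of viable pages that are in neither of these two groups.
Then $U\subseteq y_{t-1}$ at every step $t$ at which some page is viable.

Let $a\in U$ be viable at $t$, and fix a chain for it. For $0\le i<g$, the
configuration $z_{t+i}$ lacks $a$, lacks at most $i+1$ pages of $U$, and is
disjoint from $A$. Let $a$ charge $1/(i+1)$ to the pair $(t+i,z_{t+i})$.
If $z$ lacks $u$ pages of $U$, a pair $(\tau,z)$ receives at most $u$ charges,
each at most $1/u$. Therefore $|U|H_g\le N_A$, where $N_A$ is the number of
pairs $(\tau,z)$ in the window with $z\in F_\tau$ and $z\cap A=\emptyset$.

\smallskip
We now remove the conditioning. We have $EN_A\le Wme^{-pk}=Wm/(1+\mu)$ and
$H_g\ge\frac1{10}\ln k$. The two cases together show that the sum of $EX_t$
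over the window is at most
\[
\frac1{k'}\left(W+mg+\frac{W\mu}{1+\mu}\right)+o(W/k).
\]
Since $mg=o(W)$ and $\mu/(1+\mu)\le\ln(1+\mu)$, the lemma follows from
(\ref{eq:walk}).
\end{proof}

\begin{theorem}\label{thm:lower}
The lower bound in (\ref{eq:main}) holds for an absolute constant $\alpha>0$.
Moreover, $C(k,m)\ge k/(1+\ln(km))$ for all $k$ and $m$, and
$C(k,m)\ge(1-o(1))k$ if $m=o(\ln k)$.
\end{theorem}
\begin{proof}
On $T$ independent uniform requests from a set of $N$ pages, every algorithm
has expected cost at least $(1-k/N)T$. Suppose every certificate of width $m$
satisfies $E\,\val_T\le\gamma T+K$. Letting first $T$ and then $N$ tend to
infinity in Lemma~\ref{lem:equiv}(a), we get $C(k,m)\ge1/\gamma$.
Apply Lemmas~\ref{lem:speed} and~\ref{lem:small}. The second gives
(\ref{eq:main}) when $k$ is large and $m\le k^{1/20}$. In all other cases
$1+\ln(km)=O(\ln(2+m/\ln k))$, and the first suffices.
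\end{proof}

\section{Knowledge State Algorithms of Limited Order}\label{sec:upper}

\myparagraph{Phases.}
A {\em phase\/} ends with the request to its $k$th distinct page; the last
phase of the input may be incomplete. A page is {\em marked\/} once it has
been requested in the current phase. On a fault, MARK \cite{Fiat} evicts a
uniformly random unmarked page of its cache. At the end of a complete phase
its cache is the set $P$ of pages requested in that phase.

Call the pages in MARK's cache at the start of a phase {\em old}, and all
others {\em new}. Suppose that $c$ new pages have been requested so far, and
that $u$ old pages have not. Then $c$ old pages, the {\em holes}, are missing
from the cache, and they form a uniformly random subset of those $u$ pages.
If the phase has $M$ new pages in all, then $u\ge M$ throughout. The expected
cost of the phase is therefore at most
\[
M+\sum_{u=M+1}^kM/u\;\le\;G(M):=M\bigl(1+\ln(k/M)\bigr),
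\]
where $G(0)=0$. The function $G$ is increasing and concave on $[0,k]$, and
$G(M)\le2\sqrt{kM}$.

In a {\em merging phase}, every term that lacks the requested page loads it by
a free move, evicting an unmarked page. The number of terms does not grow and
the gain is zero. When the phase is complete, only one term remains, and its
configuration is $P$. Our certificates alternate such phases with
{\em earning phases}, which are built from the following procedure.

\myparagraph{Rounds.}
Let $s_1,s_2,\dots$ be requests to distinct pages outside a configuration $y$.
For $Z\subseteq y$ with $|Z|\le\tau$, let $Y_\tau(Z)$ be obtained from $y$ by
replacing $Z$ with the last $|Z|$ pages of $s_1,\dots,s_\tau$. If $Z'$ consists
of $Z$ and at most one more page of $y$, then passing from $Y_\tau(Z)$ to
$Y_{\tau+1}(Z')$ is a free move.

\begin{lemma}\label{lem:round}
Let $(y,v)$ be a term, with $y$ partitioned into $\sigma$ blocks of at most
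$b$ pages. Let $\ell\ge1$ be a power of two and let $v^*\le v+\frac12$.
The requests $s_1,\dots,s_{2\ell-1}$ can be handled by probes and free moves
so that:
\begin{enumerate}
\item The given {\em main term} stays at $y$. At each of the first $\ell$
requests it makes a probe, and its value rises by $1/(2b)$.
\item The other terms, the {\em side terms}, have value $v^*$. There are never
more than $\sigma(1+2\log_2\ell)$ of them.
\item At the end there is one side term for each block $B$, at
$Y_{2\ell-1}(Z)$ for some $Z\subseteq B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each probe draws one uniformly random page from every block, so we may take
$q=1/b$. Fix a block, and let $a_\tau$ be its page at step $\tau$. The side term
created then is at $Y_\tau(\{a_\tau\})$. From then on it has the form $Y(Z)$,
where $Z$ grows by at most one page per step.

We merge side terms in the pattern of a binary counter, as in \cite{BS}.
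Consider a dyadic subinterval $J$ of $\{1,\dots,\ell\}$, with length $2^i$ and
last element $f$. We arrange that at time $f+2^i-1$ the terms created during $J$
have become one term, with $Z=\{a_\tau:\tau\in J\}$. This is true for $i=0$.
For $i>0$, the terms of the two halves of $J$ both exist by time $f+2^{i-1}-1$.
During the next $2^{i-1}$ steps each adds the pages of the other to its set
$Z$, after which they coincide.

For $2^i<\ell$, a term for an interval of length $2^i$ appears once every
$2^i$ steps and lasts at most $2^{i+1}$ steps. So at most two such terms exist
at once. The term for the whole interval appears at time $2\ell-1$.
\end{proof}

\subsection{An $O(k/n)$-Competitive Algorithm of Order $2^{O(n)}\log k$}

We give two certificates for an earning phase. The first is for phases with
many new pages. It enlarges each accepted eviction to a whole block, so that a
term need only record which blocks it has lost.

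\begin{lemma}\label{lem:block}
For each integer $n\ge1$ there is a certificate for one phase, starting from a
single term $(y,v)$, with width $2^{O(n)}\ln k$ and non-negative gain. Its
configurations contain only pages of $y$ and requested pages. If at least $M$
pages outside $y$ are requested, and $10\le nG(M)/k\le M$, then its gain is at
least $nG(M)/(20k)$.
\end{lemma}
\begin{proof}
Call the first request to a page outside $y$ {\em fresh}. At other requests all
terms stay in place. We proceed in stages $j=0,1,\dots$. Let $b_j$ be the least
of $1,2,4,\dots$ that is at least $2^jk/n^2$. Stage $j$ consists of $2^j$
rounds, each of $3b_j$ fresh requests. When the stage begins, every term
partitions its configuration into $\sigma_j=\lceil k/b_j\rceil$ blocks, of
size $b_j$ except possibly for one smaller block.

At the start of a round all terms have a common value $v'$. Each runs the
procedure of Lemma~\ref{lem:round} with $\ell=b=b_j$ and $v^*=v'+\frac12$.
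In the remaining $b_j+1$ steps, the side term of a block $B$ enlarges $Z$ to
$B$. It has then replaced $B$ by the last $|B|$ fresh pages, which become one
of its blocks. All terms now have value $v'+\frac12$, and we identify those
that have the same blocks.

Suppose $i$ rounds have been completed. Rounds $1,\dots,i+1$ all have block
size at most $\max\{1,2(i+1)k/n^2\}$, and $M$ is less than $3(i+1)$ times this
number. Hence
\[
i+1>\min\left\{\frac M3,\;n\sqrt{\frac M{6k}}\right\}\ge\frac{nG(M)}{5k}.
\]
The gain is at least $i/2\ge nG(M)/(10k)-\frac12\ge nG(M)/(20k)$.

For the width, consider the descendants of one term during stage $j$. Each
round introduces at most two blocks, one of each size, and these are the same
for all the descendants. Between rounds, the number of descendants is thus at
most
\[
\binom{\sigma_j+2^{j+1}}{\sigma_j}\le\bigl(e(2+n^2/4^j)\bigr)^{2^{j+1}},
\]
since $\sigma_j\le1+n^2/2^j$. There are at most $k$ fresh requests, so stage
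$j$ is reached only if $2^j\le2n$. The product of these bounds over all such
$j$ is $2^{O(n)}$. Within a round, the number of terms grows by a further
factor of at most $1+\sigma_j(1+2\log_2b_j)=O(n^2\ln k)$.
\end{proof}

When a phase has few new pages, most of MARK's cost may come from old pages.
The second certificate follows MARK in order to gain from those faults too.

\begin{lemma}\label{lem:shadow}
For each integer $b\ge1$ there is a certificate for one phase, run together with
MARK and starting from a single term at MARK's cache, with width
$O(\lceil k/b\rceil\ln k)$ and non-negative gain. If the phase has $M$ new
pages and $b\ge2G(M)$, then the expected gain is at least $1/(68b)$ times the
expected cost of MARK in the phase.
\end{lemma}
\begin{proof}
Let $v$ be the initial value, and let $c$ and $u$ be as above. We alternate
rounds and pauses, beginning with a round.
\begin{enumerate}
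\item At the start of a round, let $y$ be MARK's cache and let $\ell$ be the
largest power of two not exceeding $1+c/4$. A fault during the round is
{\em counted\/} if its page is outside $y$, and {\em uncounted\/} otherwise.
The round ends after $2\ell-1$ counted faults.
\item Let $c'$ and $u'$ be the values of $c$ and $u$ at that moment. The pause
lasts until $c\ge2c'$ or $u\le u'/2$.
\end{enumerate}
We may assume $M\ge1$. Note that $\ell\le c'<10\ell$, and that $\ell\le M$ also
for an unfinished round.

{\em The terms.}
During a round, simulate the procedure of Lemma~\ref{lem:round} on the counted
faults, with $\lceil k/b\rceil$ blocks and $v^*=v+\frac12$. The simulated main
term stays at $y$. To make the real one follow MARK, we use the shifting
operation of extremal set theory \cite{EKR}. When MARK evicts $a$ and loads $r$,
the corresponding {\em shift\/} maps a set $z$ to $z-a+r$ if $a\in z$ and
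$r\notin z$, and otherwise to $z$. A shift preserves cardinality and inclusion,
and maps $z$ into $z+r$. Let $\Gamma$ be the composition of the shifts made so
far in the round. The real terms are the images under $\Gamma$ of the simulated
terms, with the same values. In particular $\Gamma(y)$ is MARK's cache.

At an uncounted fault every real term is shifted, which is a free move. At a
counted fault, the page $r$ has occurred in no earlier shift of the round, so
$\Gamma(z+r)=\Gamma(z)+r$ just before the fault. A simulated free move to
$z'\subseteq z+r$ gives $\Gamma(z')\subseteq\Gamma(z)+r$, and the new shift
keeps $\Gamma(z')$ inside that set. This is again a free move. A new simulated
side term at $y-a+r$ becomes $\Gamma(y)-a'+r$, where $a'$ is the page now in
the cache slot that held $a$. Since $a\mapsto a'$ is a bijection, a simulated
probe is a real probe.

During pauses the main term follows MARK by free moves. The side terms of a
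finished round stay in place for the rest of the phase. At most $\log_2M$
pauses end because $c$ has doubled, and at most $\log_2(k/M)$ end because $u$
has halved. So there are at most $1+\log_2k$ rounds, and the bound on the width
follows from Lemma~\ref{lem:round}.

{\em The gain.}
Let $Q$ be the total number of probes. Rounds whose pause ends by doubling
contribute at most $\sum c'\le M$ to $Q$. There are at most $1+\log_2(k/M)$
other rounds, and each contributes at most $M$. Thus $Q\le2G(M)\le b$.
The main term has value $v+Q/(2b)\le v^*$, so the gain is exactly $Q/(2b)$.

{\em The cost.}
There are at most $2Q$ counted faults. Condition on which of the earlier
requests were faults, and on which of these were counted. The distribution of
MARK's run is still invariant under permutations of the $u$ unrequested old
pages. After $i$ counted faults of an unfinished round, exactly $i$ holes lie
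in $y$, and $i\le2\ell-2\le c/2$. A first request to an old page is then an
uncounted fault with probability $i/u$, and a counted fault with probability
$(c-i)/u\ge i/u$. Faults on new pages during a round are always counted.
Hence the expected number of uncounted faults is at most $2EQ$.

A pause has at most $c'$ faults on new pages. Its conditional expected number
of faults on old pages is at most $\sum_{u'/2<u\le u'}2c'/u\le2c'$. Its
conditional expected cost is thus at most $3c'<30\ell$, and the preceding round
made $\ell$ probes. In total the expected cost is at most $34\,EQ$.
\end{proof}

\begin{theorem}\label{thm:general}
For every integer $n$ with $1\le n\le k/(1+\ln k)$, there is an algorithm of
order $2^{O(n)}\ln k$ that is $(6000k/n)$-competitive as a knowledge state
algorithm.
\end{theorem}
\begin{proof}
Run MARK, and start the certificate with one term of value 0 at the initial
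cache. One fair coin decides whether the odd or the even phases are earning
phases; the others are merging phases. Each earning phase thus starts from a
single term at MARK's cache. A second fair coin decides whether earning phases
use Lemma~\ref{lem:block}, or Lemma~\ref{lem:shadow} with
$b=\lceil20k/n\rceil\le21k/n$.

Consider a phase with $M$ new pages. We have $nG(M)/k\le M$ by the bound on
$n$. If $nG(M)/k\ge10$, the hypothesis of Lemma~\ref{lem:block} holds.
Otherwise $2G(M)\le b$, and that of Lemma~\ref{lem:shadow} holds. With
probability $\frac14$ the phase uses the appropriate certificate, and the gain
is never negative. The expected cost of the phase is therefore at most
$4\cdot68\cdot21\,k/n<6000k/n$ times its expected gain. Apply
Lemma~\ref{lem:equiv}(b).
\end{proof}

\subsection{An $H_k$-Competitive Algorithm of Order $2^{O(k/\log k)}$}

To reach $H_k$ we cannot afford to lose a constant factor on every input. As in
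\cite{ACN,BLNR,MN}, we follow the work function until a surplus has accumulated,
and then spend the surplus on simplifying the estimator. The algorithm
alternates between an {\em exact mode\/} and a {\em recovery mode}.

\myparagraph{The Exact Mode.}
This mode is a version of PARTITION with its usual potential \cite{MS}; see
also \cite{KP}. We include the short analysis because we need its details.
We keep a set $V$ of $k+j$ pages and sets
$S_1\subseteq\dots\subseteq S_j\subseteq V$, with $\lambda_i:=|S_i|-i\ge1$.
Let $F$ be the family of all sets $V\setminus\{h_1,\dots,h_j\}$ with distinct
$h_i\in S_i$. The terms are the members of $F$, all with one value.

Each $S_i$ receives an independent uniformly random ordering when it is created.
The cache is the member of $F$ obtained by letting $h_i$ be the first page of
$S_i\setminus\{h_1,\dots,h_{i-1}\}$, for $i=1,\dots,j$. Initially $V$ is the
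cache and $j=0$. The actions on a request $r$ are as follows.
\begin{enumerate}
\item If $r\notin V$, create $S_{j+1}=V$, add $r$ to $V$, and raise the value
by 1.
\item If $r\in V$, remove $r$ from every $S_i$. If some $\lambda_i$ is now
zero, take the largest such $i$, delete the pages of $S_i$ from $V$ and from
the later sets, discard $S_1,\dots,S_i$, and renumber.
\end{enumerate}
Let $\Phi=\sum_{i=1}^j(H_{\lambda_i+1}-1)$. This quantity depends only on the
requests and the initial cache of the mode, and $\Phi\ge j/2$.

\begin{lemma}\label{lem:exact}
The exact mode satisfies (\ref{eq:cert}). At each step, the expected cost plus
the increase of $\Phi$ is at most $H_k$ times the gain. For every integer
$s\ge1$, any two members of $F$ are at distance at most $s+\Phi/(H_{s+1}-1)$.
\end{lemma}
\begin{proof}
In Action 1, $y-a+r$ belongs to the new family for all $y\in F$ and $a\in y$,
so Lemma~\ref{lem:local} applies. The cost is 1, and $\Phi$ rises by $H_k-1$.

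In Action 2, fix the orderings, and let $h_i'$ be the choices after $r$ is
removed. We claim that
$\{h_1,\dots,h_i\}-r\subseteq\{h_1',\dots,h_i'\}$ for all $i$. If this holds for
$i-1$, the candidates for $h_i'$ are among the candidates for $h_i$. So $h_i$
is $r$, or has been chosen already, or is chosen again, which proves the claim.
The deletion changes neither the cache, nor $F$, nor the surviving $\lambda_i$,
since the first $i$ choices always exhaust a set $S_i$ of size $i$.

The new cache therefore contains $r$ and is contained in the old cache plus
$r$. Every member of $F$ is the cache for some orderings, so every term has a
free move into the new family. The probability of a fault is at most
$\sum_{i:\,r\in S_i}1/(\lambda_i+1)$, and $\Phi$ drops by at least this amount.

Finally, let $i$ be the last index with $\lambda_i<s$; if there is none, let
$i=0$ and $S_0=\emptyset$. A member of $F$ contains fewer than $s$ pages of
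$S_i$, and lacks at most $j-i$ pages of $V\setminus S_i$. Distances in $F$ are
thus at most $s+j-i$, and $(j-i)(H_{s+1}-1)\le\Phi$.
\end{proof}

\myparagraph{The Recovery Mode.}
Assume for now that $k$ is large, and put
\[
D=3k/\ln^2k,\qquad L=k/\ln^3k,\qquad n=\lceil80k/H_k\rceil.
\]
The exact mode ends as soon as $\Phi\ge k/\ln k$. Until then, and at that
moment, $\Phi\le k/\ln k+H_k$. Hence $|V|\le2k$, and Lemma~\ref{lem:exact} with
$s=\lceil\sqrt k\rceil$ shows that distances in $F$ are at most $D$.
Consequently
\begin{equation}\label{eq:F}
|F|\le(k+1)^{2D}=2^{O(k/\ln k)}.
\end{equation}
We now begin a phase and run MARK. Let $P_i$ be the set of pages requested in
the $i$th phase of the recovery. Let $M_1=\min_{y\in F}|P_1\setminus y|$, and
let $M_i=|P_i\setminus P_{i-1}|$ for $i\ge2$. Phase $i$ is {\em light\/} if
$M_i\le L$, and {\em heavy\/} otherwise.
\begin{enumerate}
\item A fair coin decides whether the odd or the even phases are earning
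phases. The others are merging phases.
\item In an earning phase, each initial term separately runs the certificate
of Lemma~\ref{lem:block}. Only in phase 1 can there be more than one initial
term.
\item The recovery ends when two consecutive light phases have been completed.
Let $i$ be the second of them. If it is an earning phase, replace all terms by
the single term $(P_i,\val-L)$, where $\val$ is the current value.
\end{enumerate}
The replacement in step 3 does not raise $w_t$. Indeed, phase $i$ started from
a single term at $P_{i-1}$, so every configuration lies in $P_{i-1}\cup P_i$
and is within distance $M_i\le L$ of $P_i$. For either outcome of the coin, the
recovery ends with one term, at the cache $P_i$, and the exact mode starts again.

\begin{theorem}\label{thm:optimal}
For every $k\ge2$ there is an algorithm of order $2^{O(k/\ln k)}$ that is
$H_k$-competitive as a knowledge state algorithm.
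\end{theorem}
\begin{proof}
First let $k$ be large. By (\ref{eq:F}) and Lemma~\ref{lem:block}, the width is
$2^{O(k/\ln k)}$. The times at which modes and phases begin depend only on the
requests. By Lemma~\ref{lem:equiv}(b), it suffices to show that the expected
cost is at most $H_k$ times the expected gain for one exact mode and the recovery
that follows it, even if the input ends in the middle.

By Lemma~\ref{lem:exact}, this holds throughout the exact mode. If the recovery
is reached, it holds at that moment with a surplus of at least $k/\ln k$.

MARK enters the recovery with its cache in $F$, so phase 1 has at most $M_1+D$
new pages. By concavity of $G$, the expected cost of the recovery is at most
$G(D)+\sum_iG(M_i)$. A light phase is followed by a heavy one, unless it is
among the last two phases. The expected cost is therefore at most
\[
G(D)+2G(L)+2\sum_{i\text{ heavy}}G(M_i).
\]
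For a heavy phase, $L<M_i\le G(M_i)\le(1+3\ln\ln k)M_i$. Since $k$ is large, it
follows that $10\le nG(M_i)/k\le M_i$. The phase is an earning phase with
probability $\frac12$, so its expected gain is at least
$nG(M_i)/(40k)\ge2G(M_i)/H_k$. The only loss of value is the amount $L$ in
step 3. Thus the expected cost of the recovery exceeds $H_k$ times its expected
gain by at most
\[
G(D)+2G(L)+H_kL=O\!\left(\frac{k\ln\ln k}{\ln^2k}\right),
\]
which is less than the surplus.

For the finitely many remaining values of $k$, end the exact mode when
$\Phi\ge k$, and let the recovery be a single merging phase. That phase costs
at most $k$, and the width is bounded because $|V|\le k+2(k+H_k)$.
\end{proof}

\section{The Trade-Off, Forgiveness, and the Server Problem}\label{sec:last}

\begin{theorem}\label{thm:main}
There are absolute constants $\alpha,\beta>0$ such that (\ref{eq:main}) holds
for all $k\ge2$ and $m\ge1$.
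\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Let $\Lambda=\ln(2+m/\ln k)$.
Random eviction, with estimator $d(x,\cdot)$ at its cache $x$ and adjustment
$1/k$ at each fault, is valid by Lemma~\ref{lem:local} and has order 1.
So $C(k,m)\le k$, which suffices if $\Lambda$ is below any fixed constant.
If $m$ is at least the order in Theorem~\ref{thm:optimal}, then $C(k,m)=H_k$.
In the remaining case $\Lambda$ is large and $\Lambda=O(k/\ln k)$. For a small
absolute constant $\varepsilon>0$, Theorem~\ref{thm:general} with
$n=\lfloor\varepsilon\Lambda\rfloor$ then applies, and gives order at most $m$
and competitiveness $O(k/\Lambda)$.
\end{proof}

\begin{corollary}
The least order of an algorithm for the $k$-cache problem that is
$H_k$-competitive as a knowledge state algorithm is at least $e^{k/H_k-1}/k$
and at most $2^{O(k/\ln k)}$.
\end{corollary}

\begin{corollary}
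Let $m=m(k)$ and $k\to\infty$. If $m=o(\ln k)$, then $C(k,m)=(1-o(1))k$.
Moreover, $C(k,m)=o(k)$ if and only if $m/\ln k\to\infty$.
\end{corollary}

The lower bounds need only a modest number of pages. The proof of
Theorem~\ref{thm:lower} shows that with $2k$ pages they lose at most a factor
of two.

The random choice among subsequent states, which distinguishes knowledge states
from forgiveness, is essential at low order. Consider a deterministic certificate
of width less than $k$, and let $(y,v)$ be its lowest term. If $r\in y$, then
$\val_t\le w_t(y)\le v$. If $r\notin y$, some $y-a+r$ is missing from $F_t$,
and so $\val_t+1\le w_t(y-a+r)\le v+1$. The value never rises. Thus a
forgiveness algorithm of order less than $k$ certifies no finite ratio at all,
whereas with random subsequent states order $\ln^2k$ already gives
$\Theta(k/\ln\ln k)$.

We have not tried to optimize $\alpha$ and $\beta$, and we do not know the
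constant in the exponent of the least order for $H_k$. Our arguments also use
the uniformity of the metric, since it is what makes free moves free.
For the $k$-server problem, we do not know whether an order depending only on
$k$ suffices to come within a constant factor of the optimal randomized ratio
in every metric space.

\end{document}
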